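# The Exact Convergence Condition for Averages of CQ Operators with Constant Weights and Unequal Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel viscosity algorithm of Latif, Vahidi and Eslamian for the generalized multiple-set split feasibility problem in Hilbert spaces. The weights $w_j$ and normalized steps $s_j=\lambda_j\|\mathcal A_j\|^2$ are constant in time but may differ between operators. We prove that the algorithm converges strongly, on all consistent problems with a given weighted distribution of steps and for all admissible viscosity data, if and only if $\max_j s_j\le4$ and $\sum_jw_j\psi(s_j)<2$. Here $\psi(s)=(4-s)^2/(16-8s)$ for $s\le 4/3$ and $\psi(s)=s$ otherwise. The same condition characterizes weak convergence without the viscosity term. It admits operators that are not quasi-nonexpansive, and it is not sufficient when the weights vary in time.

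*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C25.

*Keywords.* Multiple-set split feasibility problem, CQ algorithm, step size, strong convergence.

## 1. Introduction

Let $\mathcal H,\mathcal K$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [5] asks for a point of a closed convex set $C\subset\mathcal H$ which a bounded linear operator $\mathcal A$ maps into a closed convex set $Q\subset\mathcal K$. Byrne's CQ algorithm [3] iterates $P_C(I-\lambda\mathcal A^*(I-P_Q)\mathcal A)$ with $0<\lambda\|\mathcal A\|^2<2$. Several sets were allowed in [6].

Latif, Vahidi and Eslamian [9] allowed several operators as well, and averaged the resulting CQ operators, each with its own projection. We write their method with constant parameters. Let $J$ be a finite set. For $j\in J$, let $C_j\subset\mathcal H$ and $Q_j\subset\mathcal K$ be nonempty, closed and convex, let $\mathcal A_j:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator, and let $\lambda_j,w_j>0$. Put

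$$\Omega=\bigcap_j\big(C_j\cap\mathcal A_j^{-1}Q_j\big),\qquad T_j=P_{C_j}\big(I-\lambda_j\mathcal A_j^*(I-P_{Q_j})\mathcal A_j\big),\qquad S=I-\sum_jw_j(I-T_j).$$

The method is

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)Sx_n. \tag{1}$$

As in Marino and Xu [11], the data are called *admissible* if:

- $h$ is a contraction with constant $b\in(0,1)$;
- $\mathcal B$ is bounded and self-adjoint, with $\langle\mathcal Bx,x\rangle\ge\bar\gamma\|x\|^2$ and $0<\gamma<\bar\gamma/b$;
- $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$.

If $\Omega\neq\emptyset$, there is a unique $x^\star\in\Omega$ such that

$$\langle(\mathcal B-\gamma h)x^\star,x-x^\star\rangle\ge0,\qquad\forall x\in\Omega. \tag{2}$$

In [9] it is proved that $x_n\to x^\star$ when $\sum w_j<1$ and every $s_j=\lambda_j\|\mathcal A_j\|^2$ is below $2$. Time-varying parameters are permitted there.

These conditions restrict each step separately. We ask whether short steps on some sets can compensate for long steps on others, and exactly how far.

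**Definition 1.1.** The *profile* of the method is the measure $\nu=\sum_jw_j\delta_{s_j}$ on $(0,\infty)$. We put $\Psi=\sum_jw_j\psi(s_j)$, where

$$\psi(s)=\begin{cases}\dfrac{(4-s)^2}{8(2-s)},&0<s\le 4/3,\\[2mm] s,&s\ge4/3.\end{cases}$$

The best general guarantee known to us comes from averaged and conically averaged operators; see Combettes and Yamada [7], Giselsson [8], Bartz, Dao and Phan [1], and Cegielski [4]. By [1, Propositions 2.3–2.5], $S$ is averaged when

$$\max_js_j<4,\qquad \Phi:=\sum_j\frac{4w_j}{4-s_j}<2. \tag{3}$$

Subdifferential structure is known to enlarge parameter ranges in other settings. Examples are one forward–backward operator with a quadratic smooth term [16], and Douglas–Rachford splitting (see [12] and the work of Nilsson, Åkerman and Giselsson described there). If every $C_j=\mathcal H$, then $S$ is a gradient step and $\sum w_js_j<2$ is classical. The difficulty lies in the separate projections.

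We show that the exact condition, over all consistent problems with a given profile, is $\max s_j\le4$ and $\Psi<2$. On $(0,4)$ we have $1<\psi(s)\le4/(4-s)$, with equality only at $s=2$. Thus (3) is improved unless all steps equal $2$. The gap is unbounded as a step approaches $4$. We also show that $\Phi>2$ permits divergence when the weights alternate.

The proof uses the multipliers of Zames and Falb [15], brought into optimization by Lessard, Recht and Packard [10]. The new ingredient is Lemma 2.4. It gives one inequality, with the same coefficients for all $s\in(0,4]$, which is affine in the CQ operator. It can therefore be summed over operators with different steps.

## 2. Preliminaries

Let $f$ be convex with an $s$-Lipschitz gradient $g$, let $C$ be nonempty, closed and convex, and put

$$d(x)=x-P_C(x-g(x)).$$

**Lemma 2.1.** *We have $d(x)-g(x)\in\partial\iota_C(x-d(x))$. There is a proper convex function $\phi$ with $g(x)\in\partial\phi(x-g(x)/s)$ for all $x$. If $s\le4$ and $U=d-g/2$, then*

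$$\langle d(x)-d(x'),x-x'\rangle\ge\|Ux-Ux'\|^2. \tag{4}$$

*Proof.* The first inclusion characterizes $P_C$. For the second, take for $\phi$ the conjugate of $f^*-\|\cdot\|^2/(2s)$, which is convex [2, Theorem 18.15]. Let $N$ and $G$ be the increments of $d-g$ and $g$ between $x'$ and $x$. Adding the two monotonicity inequalities gives

$$\langle N+G,x-x'\rangle\ge\|N\|^2+\langle N,G\rangle+\|G\|^2/s\ge\|N+G/2\|^2.\qquad\square$$

For a two-sided sequence we write

$$\Delta a_k=a_k-a_{k-1},\qquad a_k^\sharp=3a_k+a_{k-1},\qquad \hat a(z)=\sum a_kz^{-k},\quad z=e^{i\omega}.$$

Complexified inner products are linear in the first variable.

**Definition 2.2.** A *multiplier* is a function $M(z)=\sum_lc_lz^l$ with real coefficients such that $\sum|l||c_l|<\infty$ and $c_{l-1}-2c_l+c_{l+1}\ge0$ for every $l\ne0$.

The next lemma is a form of the Zames–Falb inequality.

**Lemma 2.3.** *Let $\phi$ be proper and convex, and let $b_k\in\partial\phi(a_k)$, both sequences being eventually constant in both directions. For every multiplier $M$,*

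$$\int_{-\pi}^{\pi}\operatorname{Re}\langle M\widehat{\Delta a},\widehat{\Delta b}\rangle\,d\omega\ge0.$$

*Proof.* Put $h_l=c_{l-1}-2c_l+c_{l+1}$, so that $\sum h_l=\sum lh_l=0$. Summing subgradient inequalities gives

$$\sum_k\langle b_k,a_{k+l}-a_k\rangle\le l\big(\phi(a_{+\infty})-\phi(a_{-\infty})\big).$$

Multiply by $h_l$ and sum over $l\neq0$. The result is $\sum_k\langle b_k,v_{k+1}-v_k\rangle\le0$, where $v_k=\sum_lc_l\Delta a_{k+l}$. Summation by parts and Parseval's identity finish the proof. $\square$

**Lemma 2.4.** *Let $0<s\le4$, and let $(x_k)_{k\in\mathbb Z}$ be any sequence for which $\xi_k=\Delta x_k$ is square summable. With $\delta_k=d(x_k)-d(x_{k-1})$,*

$$\sum_k\Big\langle\xi^\sharp_{k+1},\ \delta_k^\sharp+\frac{\psi(s)}2\big(\xi^\sharp_{k+1}-\xi^\sharp_k\big)\Big\rangle\ge0. \tag{5}$$

*Proof.* Since $d$ is Lipschitz, truncation reduces the claim to finitely supported $\xi$. Write $\psi=\psi(s)$ and $\rho=|3+z|^2/4$. Let $X,N,G$ be the transforms of the increments of $x_k$, $(d-g)(x_k)$ and $g(x_k)$. By Parseval's identity and Lemmas 2.1 and 2.3, it suffices to find multipliers $M_1,M_2$ such that, for almost every $\omega$,

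$$\rho\operatorname{Re}\big[zX\overline{(N+G)}\big]+\psi\rho\sin^2\tfrac\omega2\,|X|^2\ \ge\ \operatorname{Re}\big[M_1(X-N-G)\bar N+M_2(X-G/s)\bar G\big]. \tag{6}$$

We may take $X,N,G\in\mathbb C$, because a nonnegative Hermitian form remains nonnegative on vectors.

Put

$$t=\tan\tfrac\omega2,\qquad p=it,\qquad r=4+t^2,\qquad m_i=(1+t^2)M_i,\qquad Y=\frac{pX}{1-p}.$$

Then $z=(1+p)/(1-p)$, and (6) becomes $\mathcal F\ge0$, where

$$\mathcal F=\psi r|Y|^2+\operatorname{Re}\big[\ell_1Y\bar N+\ell_2Y\bar G+m_1(N+G)\bar N\big]+\frac{\operatorname{Re}m_2}{s}|G|^2,\qquad \ell_i=\frac{(1+p)r-(1-p)m_i}{p}.$$

The function $m=4+2ap-up^2$ corresponds to the coefficients $c_0=(4+u)/2$ and $c_{\pm1}=(4-u)/4\pm a/2$. It therefore gives a multiplier when

$$|a|\le\min\{u,(4-u)/2\}. \tag{7}$$

The corresponding $\ell$ is $2(4-a)+(2a+u-1)p-(1+u)p^2$.

**Case 1: $0<s\le4/3$.** Put

$$\chi=1-\frac s2\in[\tfrac13,1),\qquad u=\frac1\chi,\qquad\kappa=\frac{1+\chi}2,\qquad q=\frac{1-\chi}{1+\chi}.$$

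Then $\psi=u\kappa^2=1/(1-q^2)$. Take $a=1$ if $\chi\ge1/2$ and $a=1/2$ otherwise, and choose

$$m_1=4+2ap-up^2,\qquad m_2=4+(1-a\chi)p-\tfrac12(u-1)p^2.$$

Both satisfy (7). With $V=N+G/2$, $W=V+\kappa Y$ and $L=(2a+u-1)Y+2aG$, expansion gives

$$\mathcal F=\mathcal F_0+t\operatorname{Re}(iL\bar W)+ut^2|W|^2,$$

$$\mathcal F_0=4\psi|Y|^2+4|V|^2+\frac{|G|^2}q+\operatorname{Re}\big[2(4-a)Y\bar V+(3+a+a\chi)Y\bar G\big].$$

The form $\mathcal F_0$ is positive definite if $(4-a)^2+q(3+a+a\chi)^2<16\psi$. For $a=1$, the left side decreases in $\chi$, so it is at most $63/4<16$. For $a=1/2$, it is at most

$$\frac{49}4+\frac{225}{16}q<16+16q^2\le16\psi.$$

In the coordinates $(Y,G,W)$, the matrix of $\mathcal F_0$ has real blocks $E$, $e$, $e_0$, with $E$ of size $2\times2$. Let $l$ be the coefficient vector of $L$. The Schur complement of $E$ in $\mathcal F$ is

$$(e_0-e^TE^{-1}e)+t^2\big(u-\tfrac14l^TE^{-1}l\big).$$

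The first term is positive. The second is nonnegative if $E-ll^T/(4u)$ is positive semidefinite. This matrix represents $E_1|Y|^2+E_2|G|^2+E_3\operatorname{Re}Y\bar G$, where

$$E_1=(1-\chi)^2\Big(1+\frac3{4\chi}\Big)+a(2-a)\chi,\qquad E_2=\frac{1+\chi}{1-\chi}-a^2\chi,\qquad E_3=3+2a(1-a)\chi.$$

For $a=1$,

$$4E_1E_2\ge4(1+\chi^2)\Big(\frac74(1-\chi)+\frac\chi{1-\chi}\Big)\ge4\cdot\frac54\cdot\frac{15}8>9=E_3^2.$$

For $a=1/2$,

$$\frac{E_1}{1-\chi}=1-\chi+\frac34\Big(\frac{1-\chi}\chi+\frac\chi{1-\chi}\Big)\ge2,$$

so $4E_1E_2\ge8+6\chi+2\chi^2\ge(3+\chi/2)^2=E_3^2$. Hence $\mathcal F\ge0$.

In the remaining cases $\psi=s$. Choose $m_2=4+p-p^2$, which satisfies (7). With $Z=G+sY$ and $\ell=sm_1-\ell_1$,

$$\mathcal F=s|Y|^2+\frac rs|Z|^2+\operatorname{Re}\big[m_1(N+Z)\bar N-\ell Y\bar N-(1-p)Y\bar Z\big]. \tag{8}$$

**Case 2: $4/3\le s\le3$.** Put $u=1/(s-1)\in[\frac12,3]$ and $m_1=4+ut^2$, which satisfies (7). Then $\ell=(s-2)(4+up)$. Completing squares in $N+Z/2$ and in $Z$ shows that $\mathcal F\ge0$ provided

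$$\frac{(s-2)^2}s\cdot\frac{16+u^2t^2}{4+ut^2}+\frac{(10-4s)^2+(3-u)^2t^2}{4(4-s)+(3-u)t^2}\le4.$$

The first term is at most $4(s-2)^2/s\le4/3$. The second is at most

$$\max\{(5-2s)^2/(4-s),\,3-u\}\le5/2.$$

For the two convex functions of $s$ used here, it is enough to check the endpoints. The sum is at most $23/6$.

**Case 3: $3\le s\le4$.** Put $\sigma=s-1$ and

$$K=4+6p-\tfrac13p^2-p^3,\qquad m_1=\frac K{1+\sigma p}.$$

Then $\ell=2+2p/3$, and

$$6sM_1=\frac{13z+32+5z^{-1}-2z^{-2}}{1-\eta z^{-1}},\qquad\eta=1-\frac2s\in[\tfrac13,\tfrac12].$$

The nonzero coefficients of this series are

$$c_1=13,\qquad c_0=32+13\eta,\qquad c_{-1}=5+\eta c_0,\qquad c_{-l}=\eta^{l-2}(\eta c_{-1}-2)>0\quad(l\ge2).$$

The second difference at $-1$ is $20-46\eta+6\eta^2+13\eta^3$, which decreases on this interval to $1/8$. At $-2$ it is $(1-\eta)^2c_{-1}+2(2-\eta)>0$. The other required second differences are plainly nonnegative. Thus $M_1$ is a multiplier.

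The $(Y,Z)$ block of (8) is positive definite, with determinant $(15+3t^2)/4$. It remains to check the full determinant. Put $\tau=t^2$ and

$$R=4+\frac\tau3+\sigma\tau(6+\tau),\qquad R'=6+\tau-\sigma\Big(4+\frac\tau3\Big),$$

so that $K(1-\sigma p)=R+pR'$. The determinant, multiplied by $4(1+\sigma^2\tau)$, equals

$$P_s=R\Big(17+\frac{7\tau}3\Big)+\frac83\tau R'-s\Big(16+\frac{116}3\tau+\frac{109}9\tau^2+\tau^3\Big)-(4+\tau)\Big(4+\frac{4\tau}9\Big)\frac{1+\sigma^2\tau}s.$$

Since $(1+\sigma^2\tau)/s=(1+\tau)/s+(s-2)\tau$, this is concave in $s$. At the endpoints,

$$27P_3=396+2009\tau+526\tau^2+29\tau^3,\qquad 9P_4=1016\tau+290\tau^2+18\tau^3.$$

Both are nonnegative, so $\mathcal F\ge0$. $\square$

We return to the operators $T_j$. The function $f_j(x)=\frac{\lambda_j}2\|(I-P_{Q_j})\mathcal A_jx\|^2$ is convex with an $s_j$-Lipschitz gradient. Define

$$D=I-S,\qquad F=\tfrac12\sum_jw_jf_j,\qquad U_j=I-T_j-\tfrac12\nabla f_j,\qquad U=\sum_jw_jU_j,$$

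$$\varrho(x)^2=\|\nabla F(x)\|^2+\sum_jw_j\|U_jx\|^2.$$

Thus $D=U+\nabla F$. The maps $D,F,\nabla F,U_j$ vanish on $\Omega$.

**Lemma 2.5.** *Suppose that $\Omega\ne\emptyset$, $\max s_j\le4$ and $\Psi<2$. There are constants $c,\varepsilon>0$ such that, for every sequence $x_{k+1}=Sx_k+e_k$, every $y\in\Omega$ and all $N>m\ge0$,*

$$\begin{aligned}\tfrac12\|x_N-y\|^2+\varepsilon\sum_{k=m}^{N-1}\varrho(x_k)^2\le{}&\tfrac12\|x_m-y\|^2+F(x_m)+c\|Dx_m\|^2\\&+\sum_{k=m}^{N-1}\big(\langle x_k-y,e_k\rangle+c\|e_k\|^2\big).\end{aligned} \tag{9}$$

*Moreover, if $x_k\rightharpoonup\bar x$ and $\varrho(x_k)\to0$, then $F(x_k)\to0$ and $\bar x\in\Omega$.*

*Proof.* We may assume $m=0$ and $e_N=0$. Put $\mathcal E^2=\|Dx_0\|^2+\sum_{k=0}^{N-1}\|e_k\|^2$. Below, $c$ denotes constants depending only on the profile. Note that $\mu:=\sum w_j\le\Psi<2$, so $\|Dx\|\le2\varrho(x)$.

For $k<0$, set $x_k=x_0$ and $e_k=Dx_0$. Redefine the terms after $x_{N+1}$ by $\xi_k=-\xi_{k-1}/3$, where $\xi_k=\Delta x_k$. This is the usual device for obtaining a finite-horizon inequality; compare [13]. Now $\zeta_k=\xi_{k+1}^\sharp$ vanishes unless $0\le k\le N$. For $k\le N$,

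$$\delta_k:=Dx_k-Dx_{k-1}=-\Delta\xi_{k+1}+\Delta e_k.$$

Apply (5) to each $T_j$, multiply by $w_j$ and add. We obtain

$$\Big(1-\frac\Psi2\Big)\sum_{k=0}^N\langle\zeta_k,\Delta\zeta_k\rangle\le\sum_{k=0}^N\langle\zeta_k,\Delta e_k^\sharp\rangle=\langle\zeta_N,e_N^\sharp\rangle-\sum_{k=0}^N\langle\Delta\zeta_k,e^\sharp_{k-1}\rangle.$$

The sum on the left is $\Lambda^2/2$, where $\Lambda^2=\|\zeta_N\|^2+\sum_{k=0}^N\|\Delta\zeta_k\|^2$. The right side is at most $c\Lambda\mathcal E$, so $\Lambda\le c\mathcal E$.

Since $\Delta\zeta_k=3\Delta\xi_{k+1}+\Delta\xi_k$ and $\Delta\xi_0=0$, the triangle inequality gives $\sum_{k=0}^N\|\Delta\xi_{k+1}\|^2\le\Lambda^2/4$. Consequently $\sum_{k=1}^N\|\delta_k\|^2\le c\mathcal E^2$.

Next, (4) and $\xi_k=e_{k-1}-Dx_{k-1}$ give

$$\tfrac12\|Ux_k-Ux_{k-1}\|^2\le\langle\delta_k,\xi_k\rangle=\tfrac12\big(\|Dx_{k-1}\|^2-\|Dx_k\|^2+\|\delta_k\|^2\big)+\langle\delta_k,e_{k-1}\rangle.$$

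Put $\Gamma_k=\nabla F(x_k)=Dx_k-Ux_k$. Summing the last inequality, we deduce

$$\sum_{k=1}^N\|\Delta\Gamma_k\|^2\le c\mathcal E^2. \tag{10}$$

Let $V_k=\frac12\|x_k-y\|^2+F(x_k)$ and let $k<N$. We use the convexity of $F$, inequality (4) with $x'=y$, and the identity $\xi_{k+1}+\Gamma_k=e_k-Ux_k$:

$$\begin{aligned}V_{k+1}-V_k&\le\langle x_k-y+\Gamma_{k+1},\xi_{k+1}\rangle+\tfrac12\|\xi_{k+1}\|^2\\&\le-\sum_jw_j\|U_jx_k\|^2+\tfrac12\|Ux_k-e_k\|^2-\tfrac12\|\Gamma_k\|^2\\&\quad+\langle x_k-y,e_k\rangle+\langle\Delta\Gamma_{k+1},\xi_{k+1}\rangle.\end{aligned}$$

Here $\|Ux_k\|^2\le\mu\sum w_j\|U_jx_k\|^2$ with $\mu<2$, and $\|\xi_{k+1}\|\le2\varrho(x_k)+\|e_k\|$. By Young's inequality, for some $\varepsilon>0$,

$$V_{k+1}-V_k\le-\varepsilon\varrho(x_k)^2+\langle x_k-y,e_k\rangle+c\|e_k\|^2+c\|\Delta\Gamma_{k+1}\|^2.$$

Summation and (10) prove (9).

For the last assertion, $0\le F(x_k)\le\langle\nabla F(x_k),x_k-y\rangle\to0$. Weak lower semicontinuity gives $\mathcal A_j\bar x\in Q_j$. Since $\|\nabla f_j\|^2\le2s_jf_j$ and $U_jx_k\to0$, we also have $x_k-T_jx_k\to0$. As $T_jx_k\in C_j$, it follows that $\bar x\in C_j$. $\square$

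## 3. The Results

**Theorem 3.1.** *Let $\nu$ be a nonzero, finitely supported positive measure on $(0,\infty)$. The following are equivalent.*

(i) *$\nu$ is supported in $(0,4]$ and $\int\psi\,d\nu<2$.*

(ii) *For every problem with $\Omega\neq\emptyset$ and all constant parameters with profile $\nu$, the sequence (1) converges strongly to the solution of (2), for all admissible data and every $x_0$.*

(iii) *For every such problem and parameters, $S^nx_0$ converges weakly to a point of $\Omega$, for every $x_0$.*

*If (i) fails, then (ii) and (iii) fail for lines in $\mathbb R^2$, with all $\mathcal A_j=I$.*

*Proof.* **(i) implies (ii).** The map $\mathcal G=\mathcal B-\gamma h$ is Lipschitz and strongly monotone with constant $\eta=\bar\gamma-\gamma b$. The sequence (1) satisfies $x_{n+1}=Sx_n+e_n$ with

$$e_n=\theta_n(\mathcal BDx_n-\mathcal Gx_n).$$

Put $a_n=\|x_n-x^\star\|$. For a constant $c'$, we have $\|e_n\|\le c'\theta_n(1+a_n)$ and

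$$\langle x_n-x^\star,e_n\rangle\le\theta_n\big(-\eta a_n^2-\langle\mathcal Gx^\star,x_n-x^\star\rangle+c'a_n\varrho(x_n)\big). \tag{11}$$

Fix $\tau>0$. We claim that, for some $K$,

$$-\langle\mathcal Gx^\star,x-x^\star\rangle\le\frac\eta4\|x-x^\star\|^2+\tau+K\varrho(x)^2,\qquad\forall x\in\mathcal H. \tag{12}$$

Otherwise, choose a point violating (12) for each $K=1,2,\dots$. These points are bounded, and their $\varrho$-values tend to zero. By Lemma 2.5, they have a weak cluster point $\bar x\in\Omega$. It satisfies $\langle\mathcal Gx^\star,\bar x-x^\star\rangle\le-\tau$, contrary to (2).

By (11), (12), Young's inequality and $\theta_n\to0$, there is $n_0$ such that

$$\langle x_n-x^\star,e_n\rangle+c\|e_n\|^2\le\varepsilon\varrho(x_n)^2+\theta_n\Big(2\tau-\frac\eta2a_n^2\Big),\qquad n\ge n_0.$$

Also $F(x_m)+c\|Dx_m\|^2$ is bounded by a constant times $a_m^2$. Hence (9) yields

$$a_N^2\le c_1a_m^2+\sum_{k=m}^{N-1}\theta_k(4\tau-\eta a_k^2),\qquad N>m\ge n_0, \tag{13}$$

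with $c_1$ independent of $\tau$.

Since $\sum\theta_k=\infty$, inequality (13) forces $\eta a_{m_0}^2\le5\tau$ for some $m_0\ge n_0$. Given $N>m_0$, let $m$ be the last index in $[m_0,N-1]$ with $\eta a_m^2\le5\tau$. The summands with $k>m$ are negative, so

$$a_N^2\le(5c_1/\eta+4)\tau.$$

As $\tau$ is arbitrary, $x_n\to x^\star$.

**(i) implies (iii).** Let $x_n=S^nx_0$. By (9), this sequence is bounded and $\sum\varrho(x_n)^2<\infty$. Thus $Dx_n\to0$, $F(x_n)\to0$, and all weak cluster points lie in $\Omega$. Letting first $N$ and then $m$ tend to infinity in (9) gives

$$\limsup_n\|x_n-y\|\le\liminf_n\|x_n-y\|,\qquad y\in\Omega.$$

Opial's lemma [2] now gives weak convergence to a point of $\Omega$.

**Necessity.** Let $\mathbf e=(1,0)$, and let $L_\phi$ be the line through $0$ at angle $\phi$. The CQ operator with $C=L_\phi$, $Q=L_{\phi/2}$, $\mathcal A=I$ and $\lambda=s$ satisfies

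$$T_{s,\phi}\mathbf e=\Big(\big(1-\tfrac s2\big)\cos\phi+\tfrac s2\Big)(\cos\phi,\sin\phi). \tag{14}$$

Therefore

$$\tfrac12(T_{s,\phi}+T_{s,-\phi})\mathbf e=k_s(\cos\phi)\,\mathbf e,\qquad k_s(v)=\big(1-\tfrac s2\big)v^2+\tfrac s2v.$$

We have $k_s(1)=1$ and $k_s'(1)=2-s/2$. Moreover, $\min_{[-1,1]}k_s=1-\psi(s)$. The minimum is attained at $v=-s/(4-2s)$ if $s\le4/3$, and at $v=-1$ otherwise.

Write $\nu=\sum w_j\delta_{s_j}$, and give weight $w_j/2$ to each of $T_{s_j,\phi_j}$ and $T_{s_j,-\phi_j}$. The resulting problem has profile $\nu$ and $0\in\Omega$. Also

$$S\mathbf e=\Lambda\mathbf e,\qquad\Lambda=1-\sum_jw_j\big(1-k_{s_j}(\cos\phi_j)\big).$$

If some $s_j>4$, take that $\phi_j$ small and nonzero and all other angles zero. Then $\Lambda>1$. If $\Psi\ge2$, take the minimizing angles. Then $\Lambda=1-\Psi\le-1$. In both situations, (iii) fails for $x_0=\mathbf e$.

To disprove (ii), take $\mathcal B=I$, $\gamma=1$ and $x_0=\mathbf e$. If $|\Lambda|>1$, let $h=0$. Then $x_{n+1}=(1-\theta_n)\Lambda x_n$ is unbounded.

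If $\Lambda=-1$, we use a known type of example for Halpern's method (compare [14]). Let $h\equiv\mathbf e$ and $\theta_{2k}=2\theta_{2k+1}=1/(k+2)$. Then $x_n=v_n\mathbf e$, with

$$v_{n+1}=\theta_n-(1-\theta_n)v_n.$$

If $v_n$ converged, its limit would be $0$. This would give $v_{2k+2}-v_{2k}=-(\frac12+o(1))\theta_{2k}$, which is impossible because $\sum\theta_{2k}=\infty$. $\square$

The necessity in Theorem 3.1 concerns all problems with the given profile, and the examples divide each weight between two operators. For one prescribed list $(w_j,s_j)_{j\in J}$, condition (i) is sufficient, but we do not claim that it is always necessary.

We next show that the weights cannot be allowed to vary freely, even if the profile stays fixed.

**Theorem 3.2.** *Let $\nu=\sum w_j\delta_{s_j}$ be supported in $(0,4)$, and suppose that $\Phi>2$. There are a consistent problem for lines in $\mathbb R^2$, fixed steps, and two strictly positive weight vectors, each with profile $\nu$, with the following property. When the weight vectors are used alternately, some orbit of the iteration without viscosity is unbounded. The same holds for (1) with $h=0$, $\mathcal B=I$ and any admissible $(\theta_n)$.*

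*Proof.* Form $S$ from the operators $T_j=T_{s_j,\phi_j}$, with $\phi_j=4\epsilon/(4-s_j)$. By (14),

$$S\mathbf e=(1-\Phi\epsilon^2,\ \Phi\epsilon)+O(\epsilon^3),\qquad\|S\mathbf e\|^2=1+\Phi(\Phi-2)\epsilon^2+O(\epsilon^3).$$

Fix $\epsilon$ with $\|S\mathbf e\|>1$, and choose an orthogonal reflection $R$ with $RS\mathbf e=\|S\mathbf e\|\mathbf e$. Each $RT_jR$ is the CQ operator of the reflected lines.

At even times, give $T_j$ and $RT_jR$ the weights $(1-\delta)w_j$ and $\delta w_j$. At odd times, exchange these weights. The two resulting operators are

$$S_\delta=(1-\delta)S+\delta RSR\qquad\text{and}\qquad RS_\delta R.$$

Their product is $(RS_\delta)^2$. By continuity, its spectral radius exceeds $1$ for small $\delta>0$, so some orbit grows exponentially. The viscosity term multiplies the $n$th iterate by $\prod_{k<n}(1-\theta_k)=e^{-o(n)}$, which does not prevent this growth. $\square$

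In particular, when $\Psi<2<\Phi$, Theorem 3.1 applies to operators $S$ that increase the distance from a solution. It therefore cannot be obtained from Fejér monotonicity.

Finally, we specialize to the algorithm in the form given in [9].

**Corollary 3.3.** *Let $\mathcal A_1,\mathcal A_2\ne0$, and let $C_i,Q_i$ $(1\le i\le r)$ be closed convex sets such that*

$$\Omega=\{x:\ x\in C_i,\ \mathcal A_kx\in Q_i\ \text{for all }i,k\}\neq\emptyset.$$

*Put $T_{ik}=P_{C_i}(I-\lambda_i\mathcal A_k^*(I-P_{Q_i})\mathcal A_k)$. For admissible data, consider*

$$\begin{cases}y_n=\alpha x_n+\sum_{i=1}^r\beta_iT_{i1}x_n+\sum_{i=1}^r\gamma_iT_{i2}x_n,\\ x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)y_n,\end{cases}$$

*where $\beta_i,\gamma_i>0$ and $\alpha+\sum_i(\beta_i+\gamma_i)=1$. Suppose that $0<\lambda_i\|\mathcal A_k\|^2\le4$ for all $i,k$, and that*

$$\sum_{i=1}^r\Big(\beta_i\psi(\lambda_i\|\mathcal A_1\|^2)+\gamma_i\psi(\lambda_i\|\mathcal A_2\|^2)\Big)<2. \tag{15}$$

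*Then $x_n$ converges strongly to the solution of (2). If all $\lambda_i\|\mathcal A_k\|^2$ lie in $[4/3,4]$, then (15) is also necessary for convergence on all consistent problems with these weights, steps and operator norms, for all admissible data.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity, take $\mathcal H=\mathcal K=\mathbb R$, $C_i=\mathbb R$, $Q_i=\{0\}$, and scalar operators with the prescribed norms. Then $S=(1-\Psi)I$, and the divergence argument of Theorem 3.1 applies when $\Psi\ge2$. $\square$

For example, let $\|\mathcal A_1\|^2=3\|\mathcal A_2\|^2$ and $\beta_i=\gamma_i$. The common step $\lambda_i=4/\|\mathcal A_1\|^2$ is twice the bound in [9], and (3) excludes it for every choice of weights. By Corollary 3.3, convergence on all consistent problems holds exactly when $\alpha>1/4$.
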